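# The Price of Separability in Lagrangian Duals

Claude

*Autonomous unpublished manuscript*

**Abstract** One redundant constraint closes the duality gap of a nonconvex problem, but it makes the Lagrangian nonseparable. We determine how many multipliers are needed if separability is to be kept. Our reformulations may use arbitrary nonlinear functions of each block and may tie the blocks together through a linear or semidefinite program, the coordinator. Block subproblems are solved exactly. The added constraints may not depend on the objective. For two blocks with quadratic costs, $m$ shared and $n$ private binary variables, and a polyhedral coordinator with at most $2^{(n-10m)/4}$ inequalities, closing the gap for all costs takes exactly $2^m-1$ multipliers. For blocks arranged in a tree, these counts add up over the edges. With a semidefinite coordinator of order $R$, and $n$ a sufficiently large polynomial in $m$ and $\log R$, even reaching half of the optimal value takes $\Omega(2^m/m^4)$ multipliers. Consequences are drawn for branching on the shared variables and for unit commitment with time-dependent costs. No complexity assumption is used.

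**Keywords** Lagrangian decomposition · Augmented Lagrangian duals · Extended formulations · Unit commitment

**Mathematics Subject Classification (2020)** 90C46 · 90C10 · 90C22

## 1 Introduction

Consider a problem whose blocks interact only through equality constraints,

$$\mathtt{PV}:=\min\ \varphi(x):=\sum_{i=1}^I\varphi_i(x_i)\quad\text{s.t.}\quad x_i\in X_i,\quad h(x):=\sum_{i=1}^I h_i(x_i)=0. \tag{1}$$

The sets $X_i$ are finite and the feasible set $F$ is nonempty. Relaxing $h(x)=0$ gives one subproblem per block, and usually leaves a duality gap.

Cordova, de Oliveira and Sagastizábal [COS22] observed that the gap disappears if the redundant constraint $\sigma(h(x))\le 0$ is appended and relaxed with the others. Here $\sigma$ is continuous, vanishes at the origin and is positive elsewhere. The resulting classical Lagrangian is the augmented Lagrangian of (1). It has one more multiplier, and $\sigma$ is chosen without looking at $\varphi$. But the new constraint mixes the blocks, and [COS22] ends by advising a choice between primal feasibility and separability. The same obstacle lies behind the call for separable exact algorithms in [GAD20].

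This viewpoint suggests a remedy: append redundant constraints that are themselves separable. We call *separable reformulation* any choice of maps $g_i:X_i\to\mathbb R^D$ and of a convex set $W\subset\mathbb R^D$, independent of $\varphi$, such that

$$g(x):=\sum_{i=1}^I g_i(x_i)\in W\quad\text{for all }x\in F. \tag{2}$$

The set $W$ is the *coordinator*. If $h(x)=0$ is to be dualized, its rows are counted among the $D$ rows of (2). Relaxing $g(x)=w$, with $w\in W$, gives the lower bound

$$\mathtt{DV}:=\sup_{y\in\mathbb R^D}\theta(y),\qquad \theta(y):=\sum_{i=1}^I\min_{x_i\in X_i}\{\varphi_i(x_i)-\langle y,g_i(x_i)\rangle\}+\inf_{w\in W}\langle y,w\rangle. \tag{3}$$

Nothing is assumed about the form of $g_i$ or the difficulty of the block subproblems. The definition covers variable duplication [GK87] and scenario decomposition [CS99]. It also covers any strengthening of these by objective-independent cuts, products of variables within a block, or linear and semidefinite extended formulations.

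The remedy does work. Cifuentes, Dey and Xu [CDX24] close the gap for tree-structured problems by equating all products of the shared binary variables. This costs $2^m-1$ multipliers when two blocks share $m$ variables. Other nonlinear liftings are developed in [AD26] and [ZJ26]. The question is whether a better choice of $g$ and $W$ can make the dual small.

Known lower bounds do not answer it. Bounds on extended formulations [Yan91], [Fio+15], [LRS15] measure the difficulty of convexifying a set, whereas (3) convexifies each block for free. For instance, two quadratic 0-1 blocks that share all their $m$ variables have convex hulls of exponential extension complexity. Yet equating their monomials closes the gap with $O(m^2)$ multipliers. Communication bounds on supporting prices [NS06] cannot exceed the size of the data, which here is polynomial. Finally, the count $2^m-1$ is elementary when $W=\{0\}$, the maps $g_i$ see only the shared variables, and the costs are arbitrary. That argument does not cover a coordinator that computes with the private variables.

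We show that such a coordinator is of almost no help unless it is huge. Our blocks are quadratic 0-1 problems with $n$ private variables each.

- If $W$ is polyhedral with $R$ inequalities and $n\ge 10m+4\log_2R$, two blocks need exactly $2^m-1$ multipliers for zero gap. The construction of [CDX24] is likewise exactly optimal on every tree, with $m$ in the condition on $n$ replaced by the total number of shared variables (Theorem 1).
- If $W$ is semidefinite of order $R$ and $n\ge(2m\log_2(2R)/\delta)^C$, there are nonnegative costs with $\mathtt{PV}=1$ and $\mathtt{DV}\le\delta+Cm^2\sqrt{(D+1)/2^m}$ (Theorem 2). Here and below, $C$ denotes absolute constants.

Both proofs hide the relevant private variables among many irrelevant ones. A small coordinator cannot exploit the hidden variables, so the prices must reproduce a value function of the shared variables. These value functions span a space of exponential dimension.

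Both restrictions in these statements are needed in some form. A large enough coordinator can describe the whole problem (Proposition 1). If (2) could depend on the objective, then $g_i=\varphi_i$ and $W=[\mathtt{PV},\infty)$ would close the gap with one multiplier. In particular, our results do not cover methods that generate cuts from value functions, such as [SSY24]. They do allow branching decisions to depend on the objective (Corollary 1).

Section 2 describes dual certificates and the problem class. Sections 3 and 4 treat exact and inexact duality, respectively. Section 5 transfers the bounds to unit commitment, and Section 6 concludes.

## 2 Dual properties of separable reformulations

### 2.1 Certificates

A coordinator is *semidefinite of size $R\ge1$* if it is an affine image of a set $\{c:\mathcal M(c)\succeq0\}$, where $\mathcal M$ is an affine map into the symmetric matrices of order $R$. It is *polyhedral of size $R$* if $\mathcal M$ is diagonal. The number of variables $c$ is not restricted, and linear equations are free because they can be eliminated.

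The second item below is the usual factorization of slacks [Yan91], [GPT13], [Fio+15].

**Lemma 1 (Certificates)** *Let $W$ be semidefinite of size $R$. For $y$ with $\theta(y)$ finite, define the prices*

$$a_i(x_i):=\langle y,g_i(x_i)\rangle+\min_{X_i}\{\varphi_i-\langle y,g_i\rangle\}.$$

*(i) We have $a_i\le\varphi_i$ on $X_i$.*

*(ii) There are positive semidefinite matrices $P_y$ and $Q_x$ of order $R$, depending only on $y$ and only on $x$ respectively, such that*

$$\sum_{i=1}^Ia_i(x_i)-\theta(y)=\operatorname{tr}(P_yQ_x)\ge0\quad\text{for all }x\in F. \tag{4}$$

*If $W$ is polyhedral, these matrices can be taken diagonal and the supremum in (3) is attained.*

*Proof* Item (i) is immediate. The left side of (4) equals $\langle y,g(x)\rangle-\inf_W\langle y,\cdot\rangle$.

Restrict $c$ to the affine hull of $\{c:\mathcal M(c)\succeq0\}$, and compress $\mathcal M$ to its range at a relative interior point. Slater's condition then holds. By semidefinite duality, there is $P_y\succeq0$ such that
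$$\langle y,w\rangle-\inf_W\langle y,\cdot\rangle=\operatorname{tr}(P_y\mathcal M(c))$$
whenever $c$ is a feasible preimage of $w$. Take $Q_x:=\mathcal M(c_x)$ for a fixed feasible preimage $c_x$ of $g(x)$.

In the polyhedral case, use linear programming duality instead. The function $\theta$ is then polyhedral, concave and bounded above, so it attains its supremum. □

### 2.2 Example: blocks that share binary variables

Let the blocks be the nodes of a tree, and let $z\in\{0,1\}^M$ be a vector of shared variables. Block $i$ has a copy $z_i$ of the coordinates in a set $B_i$, and $n$ private variables $u_i$:

$$x_i=(z_i,u_i)\in X_i=\{0,1\}^{B_i}\times\{0,1\}^n.$$

For each coordinate, the blocks that hold it form a nonempty subtree. For each edge $e=\{i,j\}$, the coupling constraints equate $z_i$ and $z_j$ on $S_e:=B_i\cap B_j$. A feasible point is thus a choice of $z$ and of $u_1,\dots,u_I$. A cost is *quadratic* if each $\varphi_i$ has degree at most two. Put

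$$D^*:=\sum_e\big(2^{|S_e|}-1\big).$$

For a two-stage problem with $I$ scenarios and $m$ first-stage variables, $D^*=(I-1)(2^m-1)$.

**Proposition 1 (Two ways to close the gap)**

*(i) [CDX24] A reformulation with $D=D^*$ and $W=\{0\}$ has zero gap for all costs.*

*(ii) A reformulation with $D\le I(M+n)^2$ and a polyhedral coordinator of size $2^{M+In}$ has zero gap for all quadratic costs.*

*Proof* For (i), equate on each edge the two copies of every nonconstant multilinear monomial in the variables of $S_e$. By linear programming duality, $\mathtt{DV}$ is the least expected cost of distributions on the sets $X_i$ whose marginals agree on each $S_e$. On a tree, such distributions can be glued into a distribution on $F$.

For (ii), let $g$ list the monomials of degree one and two of all blocks, and let $W=\operatorname{conv}g(F)$. Take for $y$ the coefficients of $\varphi$. □

## 3 Exact duality with a polyhedral coordinator

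We now show that one of the two exponential expenses in Proposition 1 must be paid.

### 3.1 Rectangles that avoid an intersection size

A *rectangle* is a product $\mathcal A\times\mathcal B$ of subsets of $\{0,1\}^n$. It *avoids* $j$ if $\langle p,u\rangle\ne j$ for all its pairs $(p,u)$. A pair is *disjoint* if $\langle p,u\rangle=0$. There are $3^n$ disjoint pairs.

The next estimate is of the forbidden-intersection type [FR87]. Its proof extends the induction used for $j=1$ in [KW15].

**Lemma 2 (Few disjoint pairs)** *A rectangle that avoids an integer $j\ge0$ contains at most $2^j(5/2)^n$ disjoint pairs.*

*Proof* The claim is clear if $j=0$ or $n=0$. Otherwise, split $\mathcal A$ and $\mathcal B$ by the last coordinate into subsets $\mathcal A_0,\mathcal A_1,\mathcal B_0,\mathcal B_1$ of $\{0,1\}^{n-1}$. The rectangles

$$(\mathcal A_0\cup\mathcal A_1)\times\mathcal B_0,\qquad \mathcal A_0\times(\mathcal B_0\cup\mathcal B_1),\qquad \mathcal A_1\times\mathcal B_1$$

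avoid $j$, $j$ and $j-1$, respectively.

A disjoint pair in dimension $n-1$ has at most three disjoint extensions in $\mathcal A\times\mathcal B$, with last coordinates $(0,0)$, $(1,0)$ and $(0,1)$. If it has one, it lies in the first or the second rectangle. If it has two, it lies in both. If it has three, it lies in all three rectangles. By induction, the count is at most $(2^j+2^j+2^{j-1})(5/2)^{n-1}=2^j(5/2)^n$. □

### 3.2 The least number of multipliers

For binary vectors, write $|v|$ for the number of ones, and $\pi_s(z):=\langle s,z\rangle\bmod 2$. Our costs rest on a parity obstruction, as in [Jer74].

**Theorem 1 (Exact price of separability)** *In the setting of Subsection 2.2, let $n\ge10M+4\log_2R$. Every separable reformulation with a polyhedral coordinator of size $R$ that has zero gap for all quadratic costs satisfies $D\ge D^*$.*

*Proof* Choose a root. Fix another block $i$, its parent $j$, and the set $S$ of variables they share. For $0\neq s\in\{0,1\}^S$ and $p\in\{0,1\}^n$, consider the costs

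$$\varphi_i=\big(\langle s,z_i\rangle-2\langle p,u_i\rangle\big)^2,\qquad \varphi_j=\big(\langle s,z_j\rangle-2|u_j|-1\big)^2, \tag{5}$$

with all other costs zero. On $F$, one of the two squared integers is odd, and the origin has cost 1. Hence $\mathtt{PV}=1$. By assumption and Lemma 1, there is a multiplier $y^{s,p}$ with $\theta(y^{s,p})=1$.

Write $t=\langle s,z\rangle$, and fix a vector $v(s,z)\in\{0,1\}^n$ with $\lfloor t/2\rfloor$ ones. Then

$$u_j=v(s,z)\ \Rightarrow\ \varphi_j=1-\pi_s(z),\qquad \langle p,u_i\rangle=\lfloor t/2\rfloor\ \Rightarrow\ \varphi_i=\pi_s(z). \tag{6}$$

A feasible point that meets both conditions is optimal. At an optimal point, Lemma 1 forces $a_l=\varphi_l$ for every block $l$, and both sides of (4) vanish.

*Step 1: one private vector serves for all $s$ and $z$.* Let $N_{s,z}(p,u)$ be the value of (4) for $y^{s,p}$, at the feasible point with shared variables $z$, with $u_i=u$ and $u_j=v(s,z)$, and with all other private variables zero.

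For fixed $(s,z)$, this is a sum of $R$ products of a nonnegative function of $p$ and a nonnegative function of $u$. Its support is therefore a union of $R$ rectangles. By (6), each of them avoids $\lfloor t/2\rfloor\le M/2$.

Collect these rectangles over all $(s,z)$. Add the rectangle $\{p:|p|<\lfloor M/2\rfloor\}\times\{0,1\}^n$, which avoids $\lfloor M/2\rfloor$. There are at most $4^MR$ rectangles in all. By Lemma 2, they contain at most

$$4^MR\,2^{M/2}(5/2)^n<3^n$$

disjoint pairs, where we used $(6/5)^4>2$. Some pair $(p_i,\bar u_i)$ thus lies in none of them:

$$|p_i|\ge\lfloor M/2\rfloor,\qquad N_{s,z}(p_i,\bar u_i)=0\quad\text{for all }s\ne0\text{ and all }z. \tag{7}$$

*Step 2: the prices are determined.* Put $y^{i,s}:=y^{s,p_i}$, and let $a_l$ be its prices. Since $|p_i|\ge\lfloor M/2\rfloor$, both conditions in (6) can be met for every $z$, whatever the other private variables. Therefore $a_l\equiv0$ for $l\ne i,j$, and $a_j(z_j,v(s,z))=1-\pi_s(z)$. Substituting in (7) gives $a_i(z_i,\bar u_i)=\pi_s(z)$. In terms of $g$,

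$$\langle y^{i,s},g_i(z_i,\bar u_i)\rangle=\pi_s(z)+\text{constant},\qquad \langle y^{i,s},g_l\rangle\text{ is constant on }X_l\text{ for }l\neq i,j. \tag{8}$$

*Step 3: the multipliers are independent.* Carry out Steps 1 and 2 for every block other than the root. This gives $D^*$ vectors $y^{i,s}\in\mathbb R^D$.

Suppose that $\sum_{i,s}\xi_{i,s}y^{i,s}=0$ is a nontrivial relation. Let $i$ be a block farthest from the root among those with a nonzero coefficient. No child of $i$ occurs in the relation. Taking the inner product with $g_i(z_i,\bar u_i)$ and using (8), we find that $\sum_s\xi_{i,s}\pi_s$ is constant. But $1-2\pi_s$, for $s\neq0$, are distinct nontrivial characters of the cube. Hence $\xi_{i,s}=0$ for all $s$, a contradiction. □

For two blocks sharing $m$ variables, Theorem 1 says that $D\ge2^m-1$ or $R>2^{(n-10m)/4}$. By Proposition 1, the first bound is exact and the second is sharp up to the constants in the exponent.

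In contrast, the nonseparable constraint $\|z_1-z_2\|_1\le0$, relaxed with multiplier 1, closes the gap for all the costs (5). These are easy optimization problems. The difficulty is to certify all of them with one separable dual.

## 4 Inexact duality with a semidefinite coordinator

The preceding proof uses exact zeros and nonnegative factors. Neither is available when a gap is tolerated and $W$ is semidefinite. We replace the covering argument by an approximation argument.

From now on there are two blocks, $x_1=(z,u)$ and $x_2=(z',v)$, coupled by $z=z'\in\{0,1\}^m$. Expectations are uniform and independent over the variables shown.

### 4.1 Small coordinators only see low degrees

Arrange $kL$ private variables of the first block in an array. After an affine change of variables, $u\in\{-1,1\}^{k\times L}$. Any remaining private variables of this block are fixed at zero. A *pointer* $p\in\{1,\dots,L\}^k$ selects one entry in each row:

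$$u_p:=(u_{1,p_1},\dots,u_{k,p_k}).$$

A matrix $N$ has a *semidefinite factorization of order $R$* if $N(p,u)=\operatorname{tr}(P_pQ_u)$ for positive semidefinite matrices of order $R$.

The next lemma is a variant of the main estimate of Lee, Raghavendra and Steurer [LRS15]. We include a proof, which follows their degree reduction and uses a matrix power in place of their entropy argument.

**Lemma 3 (Low-degree tests)** *Let $d\ge1$ be an integer, $\varepsilon\in(0,1]$ and $L\ge2^{15}dk\varepsilon^{-5}$. Let $\Gamma:\{-1,1\}^k\to[-1,1]$ satisfy $\mathbb E[\Gamma q^2]\ge0$ for all polynomials $q$ of degree at most $d$. If $0\le N\le1$ has a semidefinite factorization of order $2^d$, then*

$$\mathbb E_{p,u}[\Gamma(u_p)N(p,u)]\ge-\varepsilon.$$

*Proof* Restricting to the range of $\mathbb E_pP_p$ and applying a congruence, we may assume that $\mathbb E_pP_p=\mathrm{Id}$. Then $\operatorname{tr}Q_u=\mathbb E_pN(p,u)\le1$.

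Replace $P_p$ by zero whenever its trace exceeds $2^{d+2}/\varepsilon$. This affects at most a fraction $\varepsilon/4$ of the pointers, so it changes the expectation by at most $\varepsilon/4$. Now $\mathbb E_pP_p\preceq\mathrm{Id}$ and $\|P_p\|\le2^{d+2}/\varepsilon$. Define

$$G(u):=\mathbb E_p[\Gamma(u_p)P_p],\qquad B(u):=(\mathrm{Id}-G(u))^J,\qquad J:=\lceil12d/\varepsilon^2\rceil.$$

The eigenvalues of $G$ lie in $[-1,1]$, and the entries of $B$ have degree at most $Jk$ in $u$. It remains to prove that $\mathbb E_u\operatorname{tr}(GQ_u)\ge-3\varepsilon/4$.

Put $\beta^2:=\mathbb E_u\|B\|_F^2$. Let $B_p$ collect the terms of the multilinear expansion of $B$ that contain more than $d$ of the entries selected by $p$. A given monomial of $B$ belongs to $B_p$ with probability at most $(Jk/L)^{d+1}$, and $Jk/L\le\varepsilon^3/2304$. Parseval's identity gives

$$\mathbb E_{p,u}\|P_p^{1/2}B_p\|_F^2\le\frac{2^{d+2}}{\varepsilon}\Big(\frac{Jk}{L}\Big)^{d+1}\beta^2\le\Big(\frac{\varepsilon}{24}\Big)^2\beta^2.$$

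Also $\mathbb E_{p,u}\|P_p^{1/2}B\|_F^2\le\beta^2$.

Once $p$ and the unselected entries are fixed, $B-B_p$ has degree at most $d$ in $u_p$. Hence $\mathbb E[\Gamma(u_p)\|P_p^{1/2}(B-B_p)\|_F^2]\ge0$. Expanding the square and applying the Cauchy–Schwarz inequality,

$$\mathbb E_u\operatorname{tr}(GB^2)=\mathbb E_{p,u}\big[\Gamma(u_p)\|P_p^{1/2}B\|_F^2\big]\ge-\frac{\varepsilon}{8}\beta^2.$$

In other words, the sum of $(\lambda+\varepsilon/8)(1-\lambda)^{2J}$ over the eigenvalues $\lambda$ of $G(u)$ has nonnegative expectation. Each term is at most $2(1+\varepsilon/8)^{2J}$. A term with $\lambda<-\varepsilon/2$ is at most $-(3\varepsilon/8)(1+\varepsilon/2)^{2J}$. The expected number $\mu$ of such eigenvalues therefore satisfies

$$\mu\le\frac{6\cdot2^d}{\varepsilon}\Big(\frac{1+\varepsilon/8}{1+\varepsilon/2}\Big)^{2J}\le\frac{6\cdot2^d}{\varepsilon}e^{-J\varepsilon/2}\le\frac\varepsilon4.$$

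Since $\operatorname{tr}Q_u\le1$, we conclude that $\mathbb E_u\operatorname{tr}(GQ_u)\ge-\varepsilon/2-\mu\ge-3\varepsilon/4$. □

We also need the following result of Grigoriev [Gri01]; see also Blekherman's decomposition in [Lee+16].

**Lemma 4 (Positivity between the slices)** *Let $q$ be a polynomial of degree at most $d\le k/2$ on $\{0,1\}^k$. The average of $q^2$ over the vectors with $j$ ones, for $j=0,\dots,k$, is a polynomial in $j$ of degree at most $2d$. This polynomial is nonnegative on the real interval $[d-1,k-d+1]$.* □

### 4.2 Prices cannot follow a parity

Let $k$ be even, and let $Y(p,u)$ be the sum of the entries of $u_p$, which is an even integer. For $s\in\{0,1\}^m$ and a pointer $p$, consider the quadratic costs

$$\varphi_1^{s,p}(z,u)=\big(\langle s,z\rangle-Y(p,u)\big)^2,\qquad\varphi_2^s(z',v)=\big(\langle s,z'\rangle-2|v|-1\big)^2. \tag{9}$$

If $k,n\ge m$, their minima over the private variables are $\pi_s(z)$ and $1-\pi_s(z')$. Thus $\mathtt{PV}=1$. The vector $v(s,z)$ from (6) attains the second minimum.

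**Proposition 2 (Limits of small price spaces)** *Given integers $m,d\ge1$ and $\delta\in(0,1)$, there are an even $k\ge m$ and an $L$, with $kL\le(2md/\delta)^C$, for which the following holds. Let $\mathcal V$ be a linear space of functions of $(z,u)$. For every $(s,p)$, let $a^{s,p}\in\mathcal V$ and $b^{s,p}:\{0,1\}^m\to\mathbb R$ be such that*

*(i) $a^{s,p}\le\varphi_1^{s,p}$ and $b^{s,p}\le1$;*

*(ii) for every $(s,z)$, the matrix $N_{s,z}(p,u):=a^{s,p}(z,u)+b^{s,p}(z)$ has a semidefinite factorization of order $2^d$.*

*Then*

$$-\mathbb E_{s,p,z}\big[\pi_s(z)\,b^{s,p}(z)\big]\le\delta+Cm^2\sqrt{\dim\mathcal V/2^m}.$$

*Proof* Let $H$ be the least even integer with $H\ge48(8md^2)^6/\delta$, and put $k:=H^2$.

*Step 1: test functions.* For an even $Y\in[-H,H]$, consider the uniform distribution on the vectors in $\{-1,1\}^k$ with sum $Y$. Let $\rho_Y$ be its density with respect to the uniform distribution on the cube. The central slice has probability at least $1/\sqrt{2k}$. The ratio of the size of slice $Y$ to that of the central slice is at least $1-Y^2/(2k)\ge1/2$. Hence $0\le\rho_Y\le3H$.

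Let $\ell_0,\dots,\ell_5$ be the Lagrange interpolation polynomials at the nodes $Y_\nu:=2m\nu$, for $\nu=0,\dots,5$. As polynomials in $t/m$, they have coefficients that are absolute constants. For $t\in\{0,\dots,m\}$, define

$$\Gamma_t:=\sum_{\nu=0}^5\ell_\nu(t)\rho_{Y_\nu}.$$

Then $\mathbb E\Gamma_t=1$ and $|\Gamma_t|\le CH$.

Let $q$ have degree at most $d$. By Lemma 4, $\Phi(Y):=\mathbb E[\rho_Yq^2]$ extends to a polynomial of degree at most $2d$ that is nonnegative on $[-H,H]$. At the even integers of this interval, $\Phi\le3H\,\mathbb Eq^2$.

With sup norms on $[-H,H]$, Markov's inequality for polynomials gives $\|\Phi'\|\le(4d^2/H)\|\Phi\|\le\|\Phi\|/2$. Every point of the interval is within 1 of an even integer, so $\|\Phi\|\le6H\,\mathbb Eq^2$. Iterating Markov's inequality and using the interpolation remainder, we obtain

$$\big|\mathbb E[\Gamma_tq^2]-\Phi(t)\big|\le(2m)^6\|\Phi^{(6)}\|\le\eta\,\mathbb Eq^2,\qquad\eta:=6H\Big(\frac{8md^2}{H}\Big)^6.$$

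Consequently, $\Gamma_t+\eta$ has nonnegative expectation against every such $q^2$. When $t$ is even, so does $\rho_t-\Gamma_t+\eta$. These functions are bounded in absolute value by $C_0H$, for an absolute constant $C_0\ge1$.

*Step 2: the prices oscillate.* By (i) and (ii), $0\le N_{s,z}\le(k+m)^2+1\le4H^4$. Our choice of $H$ gives $4H^4\eta\le\delta/2$.

Set $\varepsilon:=\delta/(8C_0H^5)$ and $L:=\lceil2^{15}dk\varepsilon^{-5}\rceil$, so that $kL\le(2md/\delta)^C$. Apply Lemma 3 to the rescaled test functions and to $N_{s,z}/(4H^4)$. With $t=\langle s,z\rangle$, it gives

$$\mathbb E_{p,u}[\Gamma_t(u_p)N_{s,z}]\ge-\delta,\qquad\mathbb E_{p,u}[(\rho_t-\Gamma_t)(u_p)N_{s,z}]\ge-\delta\quad\text{if }t\text{ is even}. \tag{10}$$

Define $\Pi(s,z):=\mathbb E_{p,u}[\Gamma_t(u_p)a^{s,p}(z,u)]$. For odd $t$, the first inequality in (10) yields $\Pi\ge-\mathbb E_pb^{s,p}(z)-\delta$.

For even $t$, the term $b^{s,p}(z)$ cancels in the second inequality. Moreover, $a^{s,p}\le\varphi_1^{s,p}=0$ wherever $\rho_t(u_p)\ne0$. Hence $\Pi\le\delta$. Combining the two cases,

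$$-\mathbb E[\pi_s(z)b^{s,p}(z)]\le\delta+\big|\mathbb E_{s,z}[(-1)^{\langle s,z\rangle}\Pi(s,z)]\big|. \tag{11}$$

*Step 3: a small space cannot oscillate.* Fix $(p,u)$ with $Y(p,u)=Y_\nu$, and let $A(s,z):=a^{s,p}(z,u)$. This matrix has rank at most $\dim\mathcal V$. Its entries lie in $[-1,100m^2]$, because $-1\le-b^{s,p}\le a^{s,p}\le(t-Y_\nu)^2$.

The Hadamard matrix $(-1)^{\langle s,z\rangle}$ has operator norm $2^{m/2}$. The trace norm of $A$ is at most $\sqrt{\operatorname{rank}A}\,\|A\|_F$. This gives the standard estimate (see [Kra96])

$$\big|\mathbb E_{s,z}[(-1)^{\langle s,z\rangle}A(s,z)]\big|\le100m^2\sqrt{\dim\mathcal V/2^m}. \tag{12}$$

Each power $(t/m)^j$ is an average of products $s_{i_1}z_{i_1}\cdots s_{i_j}z_{i_j}$. Multiplying $A$ entrywise by such a product only sets some rows and columns to zero. Thus (12) also holds for $(t/m)^jA$ and, up to an absolute constant, for $\ell_\nu(t)A$. Finally, $\Pi$ is a sum of six averages of matrices of the form $\ell_\nu(t)A$. The result follows from (11). □

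### 4.3 The gap left by a small dual

**Theorem 2 (Inexact price of separability)** *Let $m,R\ge1$, $\delta\in(0,1)$ and $n\ge(2m\log_2(2R)/\delta)^C$. For two blocks with $m$ shared and $n$ private binary variables, there is a finite family of nonnegative quadratic costs, all with $\mathtt{PV}=1$, that has the following property. For every separable reformulation with $D$ multipliers and a semidefinite coordinator of size $R$, the average of $\mathtt{DV}$ over the family is at most*

$$\delta+Cm^2\sqrt{(D+1)/2^m}.$$

*Proof* Take the costs (9), with $k$ and $L$ given by Proposition 2 for $d=\max\{1,\lceil\log_2R\rceil\}$ and accuracy $\delta/2$. For each $(s,p)$, choose any multiplier whose dual value $\theta^{s,p}$ is nonnegative. The multiplier zero is one such choice. With its prices from Lemma 1, put

$$a^{s,p}:=a_1,\qquad b^{s,p}(z):=a_2(z,v(s,z))-\theta^{s,p}\le1-\pi_s(z)-\theta^{s,p}. \tag{13}$$

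Let $\mathcal V$ be spanned by the constant function and the components of $g_1$. Lemma 1 gives both hypotheses of Proposition 2.

For $s\ne0$, half of the vectors $z$ have $\pi_s(z)=1$, and on those $-b^{s,p}(z)\ge\theta^{s,p}$. For $s=0$, we have $\theta^{s,p}\le1$ by weak duality. Hence

$$\mathbb E\,\theta^{s,p}\le2^{-m}+\delta+2Cm^2\sqrt{(D+1)/2^m}.$$

Absorb the first term in the constant, and let the dual values tend to their suprema. □

With $\delta=1/4$, any such reformulation that guarantees $\mathtt{DV}\ge\mathtt{PV}/2$ on the family has $D=\Omega(2^m/m^4)$. By Proposition 1(i), this is optimal up to the factor $m^4$.

### 4.4 Branching and fine grids

Dual decomposition is often combined with branching on the shared variables [CS99]. A node then restricts $z$ and $z'$ to a subcube. We allow each subcube its own separable reformulation, independent of the costs. The tree may depend on the costs in any way. It *certifies* a value if the dual bound at every leaf is at least that value.

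**Corollary 1 (Branching)** *Let $m\ge C$ and $n\ge(m\log_2(2R))^C$. Suppose that each node reformulation has at most $2^{m/4}$ multipliers and a semidefinite coordinator of size $R$. Then, for some quadratic cost with $\mathtt{PV}=1$, every tree that certifies $1/2$ has more than $2^{m/20}$ leaves.*

*Proof* Use the costs (9), with $d=m+\lceil\log_2R\rceil$ and $\delta=1/10$ in Proposition 2. Suppose that each of these costs has a certifying tree with at most $2^{m/20}$ leaves. At every leaf, choose a multiplier with dual value at least $1/3$.

Call a leaf *shallow* if it fixes at most $m/10$ variables. The other leaves cover at most a fraction $2^{-m/20}$ of the cube. Define $a^{s,p}$ and $b^{s,p}$ by (13) on each shallow leaf, and by zero elsewhere.

There are at most $2^{0.57m}$ subcubes that fix at most $m/10$ variables. So all the functions $a^{s,p}$ lie in a space of dimension at most $2^{0.57m}(2^{m/4}+1)$.

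A given $z$ lies in $2^m$ subcubes. Take one diagonal block for each of them, and let $P_p$ vanish outside the block of the leaf that contains $z$. This factorizes $N_{s,z}$ with order $2^mR$. Proposition 2 now gives

$$\tfrac13\big(\tfrac12-2^{-m-1}-2^{-m/20}\big)\le\tfrac1{10}+Cm^22^{-0.09m},$$

which fails for large $m$. □

The number of coupling rows need not be large if they take many values. Consider two blocks coupled by $\zeta=\zeta'$, where both vectors range over the same finite subset of $[0,1]^m$. Call a cost *Lipschitz* if the least cost of each block, as a function of its vector $\zeta$ or $\zeta'$, is 1-Lipschitz for $\|\cdot\|_\infty$. For these costs, the nonseparable penalty $\|\zeta-\zeta'\|_\infty$ is exact.

**Corollary 2 (Accuracy against multipliers)** *Let $\varepsilon=2^{-b}$, for an integer $b\ge1$.*

*(i) With $\varepsilon^{-m}$ multipliers and $W=\{0\}$, the gap can be made at most $\varepsilon$ for all Lipschitz costs.*

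*(ii) For each $R$, there are blocks with at most $(2mb\log_2(2R))^C$ binary variables for which the following holds. A reformulation with a semidefinite coordinator of size $R$, and with gap at most $\varepsilon/2$ for all Lipschitz quadratic costs, has $D+1\ge\varepsilon^{-m}/(C(mb)^4)$.*

*Proof* For (i), partition $[0,1]^m$ into cubes of side $\varepsilon$, and equate the indicator of each cube in the two blocks. The dual value is the least sum of the two block minima over a common cube. This is at least $\mathtt{PV}-\varepsilon$.

For (ii), let each coordinate of $\zeta$ be the multiple of $\varepsilon$ in $[0,1)$ encoded by $b$ shared bits. Multiply the costs (9), written for $mb$ bits, by $\varepsilon$. The block minima take only the values $0$ and $\varepsilon$, so these costs are Lipschitz. Apply Theorem 2 with $\delta=1/4$. □

## 5 Unit-commitment problems

The bounds also hold for the application that motivates [COS22]. We need only a special case of the thermal model in [MLR13], without load shedding.

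Unit $i$ has status $x_i^t\in\{0,1\}$ in period $t=1,\dots,T$, and produces $c_i$ when it is on. Its minimum up time is one period and its minimum down time is $T$. Thus $X_i$ consists of the indicators of intervals, including the empty one. The coupling constraints are

$$\sum_{i=1}^Ic_ix_i^t=b^t,\qquad t=1,\dots,T. \tag{14}$$

Costs are affine in $x_i$, with coefficients that may vary over time.

We allow more than decomposition by units. The fleet is split into just two groups, each treated as one block and solved exactly. A reformulation that is separable by units is also separable by groups.

**Corollary 3 (Unit commitment)** *For every $m\ge C$, there are two systems (14) with the properties below. Each has positive integer capacities bounded by a polynomial in $m$, and comes with a split into two groups.*

*(i) In the first, $I,T=O(m^2)$. Every separable reformulation with a polyhedral coordinator of size $2^m$ and zero gap for all affine costs has at least $2^m-1$ multipliers.*

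*(ii) In the second, $I$ and $T$ are polynomial in $m$. Every separable reformulation with a semidefinite coordinator of size $2^m$ and at most $2^{m/2}$ multipliers has an affine cost with $\mathtt{PV}=1$ and $\mathtt{DV}\le2/m$.*

*Proof* We first write the two-block quadratic problem as a set-partitioning problem. In the second block, replace $z'$ by its complement $\bar z'$, so that the coupling reads $z_j+\bar z'_j=1$. For each pair of bits $\alpha,\beta$ in the same block, add binary variables $\xi^{00},\xi^{01},\xi^{10},\xi^{11}$ and the equations

$$\xi^{00}+\xi^{01}+\xi^{10}+\xi^{11}=1,\qquad\alpha+\xi^{00}+\xi^{01}=1,\qquad\beta+\xi^{00}+\xi^{10}=1.$$

These force $\xi^{11}=\alpha\beta$. We obtain a system $A\xi=\mathbf 1$ with a 0-1 matrix that has $O((m+n)^2)$ nonzero entries. Each column belongs to one block, and quadratic costs become affine in $\xi$.

Let $K_j$ be the number of ones in column $j$. Create a period with load 1 for each row, and a period with load $K_j$ for each column $j$. Insert a period with load zero between any two consecutive ones. For column $j$, create one *large* unit of capacity $K_j$, and one *small* unit of capacity 1 for each of its nonzero entries. These units form part of the group of their column's block.

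Encode $\xi$ by a schedule as follows.

- If $\xi_j=1$, the large unit of column $j$ runs only in the period of column $j$. Each of its small units runs only in the period of its row.
- If $\xi_j=0$, the large unit stays off, and the small units run only in the period of column $j$.

This schedule satisfies (14) exactly when $A\xi=\mathbf 1$. The encoding acts separately on the two blocks.

In any feasible schedule, the periods with zero load force each unit to run at most once. Define an affine penalty with one term per unit. A small unit contributes one minus the sum of its statuses in its row and column periods. A large unit contributes the sum of its statuses outside its column period.

The penalty is a nonnegative integer on feasible schedules. If it vanishes, the load of column $j$ is served either by its large unit or by all its small units. The schedule then encodes a solution of $A\xi=\mathbf 1$.

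Given a quadratic cost, read $\xi_j$ from the status of the large unit in its column period, and add a sufficiently large multiple of the penalty. The optimal value is unchanged, and the block costs agree on encoded schedules.

Composing a separable reformulation of (14) with the encoding gives one for the quadratic problem, with the same $D$ and $W$. Its dual value is at least as large, because the block minima are taken over subsets. Item (i) follows from Theorem 1 with $n=14m$. Item (ii) follows from Theorem 2 with $\delta=1/m$. □

## 6 Conclusions

The choice between strong duality and separability described in [COS22] cannot be avoided by a small, objective-independent reformulation. For large enough blocks and a polyhedral coordinator, equating all products of the shared variables already uses the fewest possible multipliers. A semidefinite coordinator, even combined with settling for half of the optimal value, saves at most a polynomial factor in the worst case.

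The results leave two routes to a small exact dual on such problems. One is to give up separability, as augmented Lagrangians do, or to use a coordinator with no small semidefinite description. The other is to generate the redundant constraints from the objective. We do not know how to prove comparable bounds for general objective-dependent constraints, nor whether the factor $m^4$ can be removed for semidefinite coordinators.
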